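\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,sort,comma,numbers]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\newcommand{\proofend}{\hfill$\Box$\vspace{2mm}}
\newcommand{\head}[1]{\vspace{.05in}\noindent{\bf #1:}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\FRWD}{\mathrm{FRWD}_p}

\title{Short Proofs for Feature Robust Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

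\begin{document}
\maketitle

\begin{abstract}
Feature robust optimal transport (FROT) compares two distributions through one
transport plan that must be cheap for every group of features. Petrovich et al.\
showed that FROT defines a distance and that its smoothed version is solved by the
Frank--Wolfe algorithm at the rate $O(1/t)$. In this paper, we give short,
self-contained proofs of both results at full strength. For the first, we cut the
unit interval into pieces and read off all the distance axioms from a distance
between step functions. No minimax theorem or property of the Wasserstein distance
is needed. For the second, we compute one variance and run the usual Frank--Wolfe
induction. This also replaces the spectral constant in the original rate by one
that is bounded in terms of the range of the costs, whatever the numbers of samples
and groups.
\end{abstract}

\section{Introduction}
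Optimal transport (OT) matches two distributions at the least total cost. When many
features are noise, the matching can be poor. Robust variants of OT therefore let an
adversary choose the cost, for instance through a subspace \citep{paty}. Petrovich
et al.\ \citep{frot} let the adversary weight prescribed groups of features, and
called the resulting problem feature robust optimal transport (FROT).

Their theory has two main results, and we treat both. The first
\citep[Proposition~1]{frot} is that FROT defines a distance. Its proof composes two
plans and estimates a sum over four indices for fixed group weights. An exchange of
minimum and maximum is then needed to conclude. The second
\citep[Proposition~4]{frot} is a convergence rate. Its proof combines convexity,
obtained from H\"older's inequality, with a Lipschitz bound for the softmax map
\citep{gao}, operator norm estimates, and a lemma and a theorem of Jaggi
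\citep{jaggi}.

In this paper, we show that most of these steps can be removed. The distance
property needs no group weights, because a single construction serves all groups at
once. The rate needs no Lipschitz bound on the gradient, because along a segment the
second derivative of the objective is a multiple of a variance. Its sign gives
convexity and its size gives the rate. The two proofs use nothing beyond the
Minkowski and Cauchy--Schwarz inequalities and Taylor's formula in one variable.
The ingredients are classical, and Section~\ref{sec:related} gives their sources.
Our contribution is the shorter route and the sharper constant that it yields.

\section{Background}
This section fixes the notation, which follows \citep{frot}.

\head{Transport plans}
Let $\mu=\sum_{i=1}^n a_i\delta_{\bx_i}$ and $\nu=\sum_{j=1}^m b_j\delta_{\by_j}$ be
probability measures. A plan is a nonnegative matrix $\bPi=(\pi_{ij})$ with row sums
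$a_i$ and column sums $b_j$. The set $\bU(\mu,\nu)$ of plans is nonempty, convex and
compact, so all minima below are attained. We list each atom once. This loses
nothing, because merging the rows or columns of equal atoms, or splitting them
proportionally, preserves every transport cost.

\head{FROT}
Each point is divided into $L$ groups, $\bx=(\bx^{(1)},\dots,\bx^{(L)})$. A cost
function $c$ gives matrices $[\bC_\ell]_{ij}=c(\bx_i^{(\ell)},\by_j^{(\ell)})$. With
$\bSigma^L$ the probability simplex, FROT minimizes over $\bPi\in\bU(\mu,\nu)$ the
quantity
\begin{equation}\label{eq:vertex}
\max_{\balpha\in\bSigma^L}\ \sum_{\ell=1}^L\alpha_\ell\langle\bPi,\bC_\ell\rangle
=\max_{1\le\ell\le L}\ \langle\bPi,\bC_\ell\rangle .
\end{equation}
For $\eta>0$, the smoothed objective, its weights and its gradient are
\[
G_\eta(\bPi)=\eta\log\sum_{\ell=1}^L e^{\langle\bPi,\bC_\ell\rangle/\eta},\qquad
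\alpha_\ell(\bPi)=e^{(\langle\bPi,\bC_\ell\rangle-G_\eta(\bPi))/\eta},\qquad
\bM_{\bPi}=\sum_{\ell=1}^L\alpha_\ell(\bPi)\,\bC_\ell .
\]
The weights sum to one. We write $\bPi^\ast$ for a minimizer of $G_\eta$ on
$\bU(\mu,\nu)$.

\head{Frank--Wolfe}
Starting from any plan $\bPi^{(0)}$, the algorithm \citep{fw} sets
\[
\bPi^{(t+1)}=(1-\gamma_t)\bPi^{(t)}+\gamma_t\widehat{\bPi}^{(t)},\qquad
\gamma_t=\frac{2}{t+2},
\]
where the plan $\widehat{\bPi}^{(t)}$ solves a linear OT problem up to the error
\[
e_t=\langle\widehat{\bPi}^{(t)},\bM_{\bPi^{(t)}}\rangle
-\min_{\bPi\in\bU(\mu,\nu)}\langle\bPi,\bM_{\bPi^{(t)}}\rangle .
\]
The accuracy parameter in \citep{frot} is that of Jaggi \citep{jaggi}. The
subproblems are solved to \emph{accuracy} $\delta\ge0$ if
$e_t\le\frac12\delta\gamma_tC_f$ at every step. Here the curvature $C_f$ is the
supremum of $2E/\gamma^2$ over plans $\bPi,\bPi'$ and $\gamma\in(0,1]$, where
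\[
E=E(\bPi,\bPi',\gamma)=G_\eta\big(\bPi+\gamma(\bPi'-\bPi)\big)-G_\eta(\bPi)
-\gamma\langle\bPi'-\bPi,\bM_{\bPi}\rangle .
\]

\section{Proposed Approach}
Statements 1--4 contain the statements with the same numbers in \citep{frot}.
Complete proofs appear in the Supplementary Material, after the references.

\subsection{The Feature Robust Wasserstein Distance}
\begin{prop}\label{prop:distance}
Let $d$ be a distance on each group of features, and let $p\ge1$. Then
\[
\FRWD(\mu,\nu)=\Bigg(\min_{\bPi\in\bU(\mu,\nu)}\max_{\balpha\in\bSigma^L}\
\sum_{i,j}\pi_{ij}\sum_{\ell=1}^L\alpha_\ell\,
d(\bx_i^{(\ell)},\by_j^{(\ell)})^p\Bigg)^{1/p}
\]
is a distance on finitely supported probability measures.
\end{prop}
The idea is to draw a plan as a pair of step functions on $[0,1)$. By
\eqref{eq:vertex}, the $p$th root of its cost is the largest of the $L^p$ distances
between corresponding groups. This maximum is itself a distance between step
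functions, and $\FRWD$ inherits each axiom from it.

\subsection{Convergence of FROT Optimization}
The following classical identity explains why $G_\eta$ is the entropic smoothing of
\eqref{eq:vertex}. We include it for completeness, and no other proof uses it. For a
nonnegative vector or matrix $\boldsymbol{v}$, put
$H(\boldsymbol{v})=\sum_k v_k(\log v_k-1)$, with $0\log0=0$.

\begin{lemm}\label{lemm:gibbs}
On $\bSigma^L$, the function
$J(\balpha)=\sum_\ell\alpha_\ell\langle\bPi,\bC_\ell\rangle-\eta H(\balpha)$ has the
unique maximizer $\balpha(\bPi)$ and the maximum $G_\eta(\bPi)+\eta$.
\end{lemm}

The analysis depends on one number, the largest change in the cost of a group
between two plans:
\[
R=\max_{\ell}\ \max_{\bPi,\bPi'\in\bU(\mu,\nu)}
|\langle\bPi'-\bPi,\bC_\ell\rangle| .
\]

\begin{prop}\label{prop:taylor}
For all plans $\bPi,\bPi'$ and all $\gamma\in[0,1]$,
\[
0\le E(\bPi,\bPi',\gamma)\le\frac{\gamma^2R^2}{2\eta}.
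\]
Moreover, $G_\eta$ is convex and $C_f\le R^2/\eta$.
\end{prop}
Applying the upper bound toward $\widehat{\bPi}^{(t)}$ and the lower bound toward
$\bPi^\ast$ gives the rate.

\begin{prop}\label{prop:rate}
If the subproblems are solved to accuracy $\delta$, then for every $t\ge1$,
\[
G_\eta(\bPi^{(t)})-G_\eta(\bPi^\ast)\ \le\ \frac{2R^2}{\eta(t+2)}(1+\delta)
\ \le\ \frac{4\sigma_{\max}(\bPhi^\top\bPhi)}{\eta(t+2)}(1+\delta).
\]
Here $\bPhi$ has rows $\mathrm{vec}(\bC_1)^\top,\dots,\mathrm{vec}(\bC_L)^\top$, and
$\sigma_{\max}$ denotes the largest eigenvalue.
\end{prop}
The last expression is the bound of \citep{frot}. For subproblems with entropic
regularization, which are the ones solved by the Sinkhorn algorithm, the same proof
gives a bound with no unspecified $\delta$.

\begin{coro}\label{coro:sinkhorn}
Let $\epsilon\ge0$. If each $\widehat{\bPi}^{(t)}$ minimizes
$\langle\bPi,\bM_{\bPi^{(t)}}\rangle+\epsilon H(\bPi)$ over $\bU(\mu,\nu)$, then for
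every $t\ge1$,
\[
G_\eta(\bPi^{(t)})-G_\eta(\bPi^\ast)\le\frac{2R^2}{\eta(t+2)}+\epsilon\log(nm).
\]
\end{coro}

\subsection{Application: Normalized Features}
For semantic correspondence, Petrovich et al.\ use squared distances between unit
vectors. All costs then lie in $[0,4]$, so $R\le4$, and our bound is at most
$32(1+\delta)/(\eta(t+2))$ for all $n$, $m$ and $L$. By contrast, testing $\bPhi$ on
constant unit vectors gives $\sigma_{\max}(\bPhi^\top\bPhi)\ge Lnm\,\bar c^{\,2}$,
where $\bar c$ is the mean entry of $\bPhi$.

\section{Related Work}\label{sec:related}
\head{Distance property}
The proof in \citep{frot} adapts that of Peyr\'e and Cuturi \citep{cot} for the
Wasserstein distance, which composes plans by the formula
$\bP\,\mathrm{diag}(1/b_j)\,\bQ$ and treats zero masses separately. It bounds the
optimal cost for each fixed $\balpha$, and hence the max--min value. The passage to
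the min--max value is left implicit, and is justified by the minimax theorem.

The shortest earlier argument that we know for a robust distance of this kind is due
to Paty and Cuturi \citep{paty}. It exchanges the minimum and the maximum, and then
invokes the triangle inequality for the Wasserstein distance. Peyr\'e
\citep[Theorem~3.4 and Proposition~A.8]{muon} recently followed this route for
spectral Wasserstein distances, and also treats wider classes of costs of the
displacement $\by-\bx$. Our proof uses neither of the two theorems on which that
argument rests.

Instead, we follow the textbook proof for the Wasserstein distance, which places
three random variables on one space and applies Minkowski's inequality
\citep[Proposition~1.3]{cnr}. The principle behind it is Zolotarev's notion of a
minimal metric \citep{zolotarev,rachev}, and our cutting of intervals is an
elementary form of the standard gluing lemma. We claim no novelty for the case
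$L=1$. The point is that the robust case takes no more work. Golse \citep{golse}
avoids gluing for the Wasserstein distance, but needs Kantorovich duality.

\head{Frank--Wolfe analysis}
The induction that we use is the standard one \citep{jaggi}, and additive subproblem
errors are treated in general by Freund and Grigas \citep{fg}. The variance
computation is the one in the usual proof of Hoeffding's lemma \citep{hoeffding}.
Nesterov \citep{nesterov} showed that entropic smoothing has a smoothness constant
independent of the dimension. Frank--Wolfe on the smoothed maximum has also been
studied as a form of multiplicative weights \citep{zuzic,lexico}. A rate independent
of $n$, $m$ and $L$ can thus be assembled from \citep{nesterov} and \citep{jaggi}.
That route proves a Lipschitz bound for the gradient in a pair of dual norms and
then converts it into a bound along segments. We compute along the segment directly,
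and obtain convexity from the same formula.

\section{Examples}
\head{The groups must share one plan}
Let $\mu$ be uniform on $\{(0,0),(1,1)\}$ and $\nu$ uniform on $\{(0,1),(1,0)\}$.
Take each coordinate as a group, with the usual distance. Every move changes exactly
one coordinate, so the two group costs of any plan sum to $1$. The uniform plan
makes them equal, and so $\FRWD(\mu,\nu)^p=1/2$. Yet $\mu$ and $\nu$ have the same
marginal on each group. Equality of these marginals, through which the proof in
\citep{frot} passes, is therefore not enough to conclude that $\mu=\nu$. Our proof
keeps the common plan at this step.

\head{A fixed $\epsilon$ leaves an error}
Let $L=1$ and $n=m=2$, with uniform weights, cost $0$ on the diagonal and cost $1$
off it. For $\epsilon>0$, every regularized subproblem has the same solution, which
is proportional to $(e^{-[\bC_1]_{ij}/\epsilon})_{ij}$. Hence
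$G_\eta(\bPi^{(t)})-G_\eta(\bPi^\ast)=1/(1+e^{1/\epsilon})$ for all $t\ge1$. Some
additive term is thus necessary in Corollary~\ref{coro:sinkhorn}, and a fixed
$\epsilon$ need not give one accuracy $\delta$ that is valid at all steps.

\section{Conclusion}
We derived the distance property of FROT from a distance between step functions, and
its convergence rate from the variance of the changes in group costs. Both proofs
are self-contained. The second also gives a constant that does not grow with the
size of the problem, and an explicit error bound for regularized subproblems.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section*{Proof of Proposition \ref{prop:distance}}
All intervals below are of the form $[u,v)$ and may be empty. For step functions
$X,Y$ from $[0,1)$ to the feature space, put
\[
\rho(X,Y)=\max_\ell\ \big\|d(X^{(\ell)},Y^{(\ell)})\big\|_{L^p[0,1)} .
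\]
This is a distance. It is symmetric and vanishes exactly when $X=Y$. The triangle
inequality for $d$ and Minkowski's inequality bound each of the $L$ norms in
$\rho(X,Z)$ by $\rho(X,Y)+\rho(Y,Z)$.

If $X$ and $Y$ have laws $\mu$ and $\nu$, then the lengths $\pi_{ij}$ of the sets
$\{X=\bx_i,\,Y=\by_j\}$ form a plan. Its cost \eqref{eq:vertex} for $c=d^p$ is
$\rho(X,Y)^p$. Hence
\begin{equation}\label{eq:lift}
\FRWD(\mu,\nu)\le\rho(X,Y),\quad\text{with equality if this plan is optimal.}
\end{equation}

Let $\xi$ be a third measure, with atoms $\bz_k$, and let $\bP\in\bU(\mu,\nu)$ and
$\bQ\in\bU(\nu,\xi)$ be optimal. Cut $[0,1)$ into intervals $I_j$ of lengths $b_j$,
and set $Y=\by_j$ on $I_j$. Cut each $I_j$ into pieces of lengths
$P_{1j},P_{2j},\dots$, and set $X=\bx_i$ on the $i$th piece. Cut $I_j$ afresh into
pieces of lengths $Q_{j1},Q_{j2},\dots$, and set $Z=\bz_k$ on the $k$th piece. The
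plans of $(X,Y)$ and $(Y,Z)$ are $\bP$ and $\bQ$, so \eqref{eq:lift} gives
\[
\FRWD(\mu,\xi)\le\rho(X,Z)\le\rho(X,Y)+\rho(Y,Z)=\FRWD(\mu,\nu)+\FRWD(\nu,\xi).
\]
If $\FRWD(\mu,\nu)=0$, then $\rho(X,Y)=0$, so $X=Y$ and $\mu=\nu$. Conversely,
$\FRWD(\mu,\mu)\le\rho(X,X)=0$. Finally,
$\FRWD(\nu,\mu)\le\rho(Y,X)=\FRWD(\mu,\nu)$ for all $\mu,\nu$, which gives symmetry.
\proofend

\section*{Proof of Lemma \ref{lemm:gibbs}}
Substituting $\langle\bPi,\bC_\ell\rangle=G_\eta(\bPi)+\eta\log\alpha_\ell(\bPi)$
gives
\[
J(\balpha)=G_\eta(\bPi)+\eta
+\eta\sum_{\ell:\,\alpha_\ell>0}\alpha_\ell\log\frac{\alpha_\ell(\bPi)}{\alpha_\ell}.
\]
Since $\log u\le u-1$, with equality only at $u=1$, the sum is at most $0$, and it
equals $0$ exactly when $\balpha=\balpha(\bPi)$. \proofend

\section*{Proof of Proposition \ref{prop:taylor}}
Put $\Delta_\ell=\langle\bPi'-\bPi,\bC_\ell\rangle$. Let $g(s)$ and $w_\ell(s)$ be
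the values of $G_\eta$ and $\alpha_\ell$ at $\bPi+s(\bPi'-\bPi)$. Differentiating
the definitions gives $g'=\sum_\ell w_\ell\Delta_\ell$ and
$\eta w_\ell'=w_\ell(\Delta_\ell-g')$. Therefore
\[
\eta\,g''=\sum_\ell w_\ell\Delta_\ell^2-\Big(\sum_\ell w_\ell\Delta_\ell\Big)^2 .
\]
This is a variance, so $g''\ge0$ along every line, and $G_\eta$ is convex. For plans
we have $|\Delta_\ell|\le R$, so $g''\le R^2/\eta$. By Taylor's formula,
$E=g(\gamma)-g(0)-\gamma g'(0)=\frac12\gamma^2g''(s)$ for some $s\in[0,\gamma]$. The
bounds on $E$ and $C_f$ follow. \proofend

\section*{Proof of Proposition \ref{prop:rate}}
Write $h_t=G_\eta(\bPi^{(t)})-G_\eta(\bPi^\ast)$, $\bM=\bM_{\bPi^{(t)}}$ and
$K=R^2/\eta$. We use in turn the upper bound of Proposition~\ref{prop:taylor}, the
definition of $e_t$, and the lower bound $E(\bPi^{(t)},\bPi^\ast,1)\ge0$:
\begin{align}
h_{t+1}
&\le h_t+\gamma_t\langle\widehat{\bPi}^{(t)}-\bPi^{(t)},\bM\rangle
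+\tfrac12\gamma_t^2K\notag\\
&\le h_t+\gamma_t\langle\bPi^\ast-\bPi^{(t)},\bM\rangle+\gamma_te_t
+\tfrac12\gamma_t^2K\notag\\
&\le(1-\gamma_t)h_t+\gamma_te_t+\tfrac12\gamma_t^2K .\label{eq:step}
\end{align}
Since $C_f\le K$, we have $e_t\le\frac12\delta\gamma_tK$. With $B=2K(1+\delta)$,
this gives
\begin{equation}\label{eq:rec}
h_{t+1}\le\frac{t}{t+2}\,h_t+\frac{B}{(t+2)^2}.
\end{equation}
If $t=0$ or $h_t\le B/(t+2)$, then the right side is at most
$B(t+1)/(t+2)^2\le B/(t+3)$. By induction, $h_t\le B/(t+2)$ for all $t\ge1$, which
is the first inequality.

For the second, plans have nonnegative entries that sum to one, so
$\|\bPi'-\bPi\|_F^2\le\|\bPi'\|_F^2+\|\bPi\|_F^2\le2$. Each $\|\bC_\ell\|_F^2$ is a
diagonal entry of $\bPhi\bPhi^\top$, and so is at most
$\sigma_{\max}(\bPhi\bPhi^\top)=\sigma_{\max}(\bPhi^\top\bPhi)$. The Cauchy--Schwarz
inequality now gives $R^2\le2\sigma_{\max}(\bPhi^\top\bPhi)$. \proofend

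The induction works for any $K\ge R^2/\eta$. Thus the bound of \citep{frot} also
holds if $\delta$ is measured against $2\sigma_{\max}(\bPhi^\top\bPhi)/\eta$ in
place of $C_f$.

\section*{Proof of Corollary \ref{coro:sinkhorn}}
The entropy $-H(\bPi)-1$ of a plan lies in $[0,\log(nm)]$. Comparing
$\widehat{\bPi}^{(t)}$ with a minimizer of the unregularized subproblem therefore
gives $e_t\le\beta$, where $\beta=\epsilon\log(nm)$. Inequality \eqref{eq:step} makes
no assumption on $e_t$, and it shows that $h_t-\beta$ satisfies \eqref{eq:rec} with
$B=2R^2/\eta$. The same induction gives $h_t-\beta\le B/(t+2)$ for all $t\ge1$.
\proofend

\end{document}
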